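# A Short Proof of the Comparison Theorem for Discriminatory Processor Sharing Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminatory Processor Sharing (DPS) divides a server among job classes according to a vector of weights. We consider a stable DPS queue with Poisson arrivals, exponential job sizes, and weights ordered in the same way as the service rates. Osipova showed that the expected sojourn time does not increase when the ratios of successive weights move towards strict priority, provided that the class means are well separated. We give a short proof that starts from the classical linear equations for the class sojourn times. It consists of one identity and one inequality, treats all arrival rates at once, and does not need the separation of the means.

**Keywords:** Discriminatory Processor Sharing, exponential service times, monotonicity.

## 1 Introduction

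In the Discriminatory Processor Sharing (DPS) model of Kleinrock [6], one server works on all present jobs at the same time. Every class has a positive weight, and each job receives a share of the server proportional to the weight of its class. Equal weights give ordinary Processor Sharing (PS), while widely separated weights approximate preemptive priority. It is natural to ask whether performance changes monotonically between these two extremes. Applications and general results are surveyed in [1].

For Poisson arrivals and exponential job sizes, Fayolle, Mitrani and Iasnogorodski [3] found a linear system for the expected sojourn times of the classes. The choice of weights in this setting was studied by Avrachenkov et al. [2] and by Kim and Kim [4]. Kim and Kim showed that DPS is at least as good as PS when the weights are ordered like the service rates. They also conjectured that moving such weights towards the optimal priority policy, the $c\mu$-rule, can only improve the expected sojourn time. We use this conjecture in the form given by Osipova [7], who proved it when successive class means are sufficiently far apart.

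Verloop, Ayesta and Borst [8] obtained monotonicity results for two classes by sample-path comparison. Verloop, Ayesta and Núñez-Queija [9] studied the effect of the weights in heavy traffic. Kim, Kim and Kim [5] gave counterexamples to conjectures made in [8]. We have seen only the abstract of [5], and we make no claim about those conjectures.

In this paper we give a short proof of Osipova's theorem. We keep her model and her ordering of the weights, but need no separation of the means. We have not found an earlier proof for an arbitrary number of classes without this restriction.

Our first step belongs to [4] and [7]. It expresses the difference between two policies through the solution $y$ of an adjoint linear system, and we derive it again below. Most of the work in [7] goes into showing that $y_1\ge\dots\ge y_M$. This takes five auxiliary lemmas and is the source of the restriction. A further argument by class splitting and continuity then passes from unit to general arrival rates.

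The new observation is that a weaker property of $y$ is enough: each $y_i$ need only dominate certain weighted averages of later coordinates. As in [7], we use summation by parts and carry the property through an iteration. For the weaker property, the iteration step takes only a few lines.

Section 2 describes the model. Section 3 contains the theorem and its whole proof. Section 4 gives an example in which $y$ is not monotone.

## 2 Previous results and problem formulation

There are $M$ classes. Class $i$ has Poisson arrivals of rate $\lambda_i>0$ and exponential job sizes of mean $1/\mu_i$, with all arrival processes and job sizes independent. Put
$$\rho_i=\lambda_i/\mu_i,\qquad \rho=\sum_i\rho_i,\qquad \lambda=\sum_i\lambda_i ,$$
and assume $\rho<1$. Indices run over $1,\dots,M$. Given positive weights $g=(g_1,\dots,g_M)$, a job of class $i$ is served at rate $g_i/\sum_j g_jN_j$, where $N_j$ is the number of class $j$ jobs present.

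Let $\overline T_i^{(g)}$ be the stationary expected sojourn time of class $i$. The quantity to be compared is
$$\overline T^{DPS}(g)=\frac1\lambda\sum_i\lambda_i\overline T_i^{(g)} .$$

We use one result from the literature, which is also the starting point of [7]. By Fayolle, Mitrani and Iasnogorodski [3], the positive numbers $\overline T_i^{(g)}$ are finite and satisfy
$$\overline T_i^{(g)}-\sum_j s_{ij}^{(g)}\Big(\overline T_i^{(g)}+\overline T_j^{(g)}\Big)=\frac1{\mu_i},
\qquad\text{where}\quad s_{ij}^{(g)}=\frac{\lambda_jg_j}{\mu_ig_i+\mu_jg_j}. \tag{1}$$

Number the classes so that $\mu_1\ge\dots\ge\mu_M$, and let
$$G=\{g:\ g_1\ge g_2\ge\dots\ge g_M>0\}.$$
Kim and Kim [4] compared each $g\in G$ with the constant vector. The problem is to compare two vectors of $G$ with each other.

## 3 Expected sojourn time monotonicity

**Theorem 1.** *In the model of Section 2, let $\rho<1$ and $\mu_1\ge\dots\ge\mu_M$. If $\alpha,\beta\in G$ satisfy*
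$$\frac{\alpha_{i+1}}{\alpha_i}\le\frac{\beta_{i+1}}{\beta_i},\qquad i=1,\dots,M-1, \tag{2}$$
*then*
$$\overline T^{DPS}(\alpha)\le\overline T^{DPS}(\beta).$$

**Remark 2.** The main theorem of [7] is this statement with the additional assumption that $\mu_{j+1}/\mu_j\le1-\rho$ for all $j<M$. Theorem 1 also contains the variant in [7, Remark 2], where neighbouring classes that violate this assumption receive equal weights.

We first fix some notation. Since $s_{ij}^{(g)}=\rho_j\,\mu_jg_j/(\mu_ig_i+\mu_jg_j)$, we have
$$0<s_{ij}^{(g)}<\rho_j,\qquad \rho_is_{ij}^{(g)}+\rho_js_{ji}^{(g)}=\rho_i\rho_j. \tag{3}$$
Define the matrix $P_g$ by
$$(P_gx)_i=\sum_j\rho_jx_j+\sum_js_{ij}^{(g)}(x_i-x_j),\qquad x\in\mathbb R^M. \tag{4}$$
Its entries are nonnegative by (3), and each of its rows sums to $\rho<1$. Hence, with $\mu=(\mu_1,\dots,\mu_M)^T$, the series
$$y=\sum_{n\ge0}P_\alpha^{\,n}\mu \tag{5}$$
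converges, and $y=\mu+P_\alpha y$. Finally, put
$$r_j=\lambda_j\alpha_j,\qquad c_{ij}=\frac1{\mu_i\alpha_i+\mu_j\alpha_j},$$
so that $s_{ij}^{(\alpha)}=r_jc_{ij}$. The numbers $c_{ij}$ are positive, symmetric, and nondecreasing in each index.

The identity in the first lemma is a form of the one in the proof of [7, Lemma 7].

**Lemma 3.** *We have*
$$\lambda\Big(\overline T^{DPS}(\beta)-\overline T^{DPS}(\alpha)\Big)=\sum_i r_i\sum_{j>i}r_j\,w_{ij}\,(y_i-y_j), \tag{6}$$
*where*
$$w_{ij}=c_{ij}\Big(\frac{\beta_j}{\alpha_j}-\frac{\beta_i}{\alpha_i}\Big)\frac{\overline T_i^{(\beta)}+\overline T_j^{(\beta)}}{\mu_i\beta_i+\mu_j\beta_j}.$$
*Moreover, $0\le w_{i,i+1}\le\dots\le w_{iM}$ for each $i<M$.*

*Proof.* Multiply (1) by $\rho_iy_i$, sum over $i$, and collect the coefficient of each $\overline T_i^{(g)}$ using (3). This gives
$$\sum_i\rho_i\overline T_i^{(g)}\,(y-P_gy)_i=\sum_i\frac{\rho_iy_i}{\mu_i}.$$
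The right side does not depend on $g$. Equating the left sides for $g=\alpha$ and $g=\beta$, and using $y=\mu+P_\alpha y$, we get
$$\lambda\Big(\overline T^{DPS}(\beta)-\overline T^{DPS}(\alpha)\Big)
=\sum_i\rho_i\overline T_i^{(\beta)}(P_\beta y-P_\alpha y)_i
=\sum_{i,j}\rho_i\Big(s_{ij}^{(\beta)}-s_{ij}^{(\alpha)}\Big)\overline T_i^{(\beta)}(y_i-y_j).$$
Here
$$\rho_i\Big(s_{ij}^{(\beta)}-s_{ij}^{(\alpha)}\Big)=r_ir_jc_{ij}\,\frac{\beta_j/\alpha_j-\beta_i/\alpha_i}{\mu_i\beta_i+\mu_j\beta_j},$$
so adding the terms $(i,j)$ and $(j,i)$ gives (6).

For the last claim, write (1) as
$$\overline T_j^{(\beta)}=\frac{1/\mu_j+\sum_ks_{jk}^{(\beta)}\overline T_k^{(\beta)}}{1-\sum_ks_{jk}^{(\beta)}} .$$
The denominator is positive by (3). Both $1/\mu_j$ and $s_{jk}^{(\beta)}$ are nondecreasing in $j$, and therefore so is $\overline T_j^{(\beta)}$. The same is true of $c_{ij}$, of $1/(\mu_i\beta_i+\mu_j\beta_j)$ and, by (2), of $\beta_j/\alpha_j$. Thus for $j>i$ the number $w_{ij}$ is a product of nonnegative factors that are nondecreasing in $j$. ∎

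The inner sums in (6) lead us to the closed convex cone
$$K=\Big\{x\in\mathbb R^M:\ \sum_{k\ge m}r_k(x_i-x_k)\ge0\ \text{ whenever } 1\le i<m\le M\Big\}.$$
For $x\in K$ and $i<m$ we have
$$\sum_{k\ge m}r_k\,v_k\,(x_i-x_k)\ge0\qquad\text{whenever }\ 0\le v_m\le\dots\le v_M. \tag{7}$$
Indeed, with $v_{m-1}=0$, this sum equals $\sum_{l\ge m}(v_l-v_{l-1})\sum_{k\ge l}r_k(x_i-x_k)$.

**Lemma 4.** *The vector $y$ belongs to $K$.*

*Proof.* The vector $\mu$ is nonincreasing, so it lies in $K$. By (5), it is enough to show that $x\in K$ implies $z=P_\alpha x\in K$. Fix $i<m$. By (4),
$$\sum_{k\ge m}r_k(z_i-z_k)=\sum_jr_j\sum_{k\ge m}r_k\Big[c_{ij}(x_i-x_j)-c_{kj}(x_k-x_j)\Big].$$

Consider first the part with $j\ge m$. The terms $r_jr_kc_{kj}(x_k-x_j)$ are antisymmetric in $j$ and $k$, so they cancel. What remains is
$$\Big(\sum_{k\ge m}r_k\Big)\sum_{j\ge m}r_jc_{ij}(x_i-x_j),$$
which is nonnegative by (7).

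Now fix $j<m$. The inner sum equals
$$c_{ij}\sum_{k\ge m}r_k(x_i-x_k)+\sum_{k\ge m}r_k(c_{kj}-c_{ij})(x_j-x_k).$$
The first term is nonnegative because $x\in K$. The second is nonnegative by (7) with $j$ in place of $i$, because $c_{kj}-c_{ij}$ is nonnegative and nondecreasing in $k$ for $k\ge m>i$. Hence $z\in K$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, for each $i<M$ we may apply (7) with $x=y$, $m=i+1$ and $v_k=w_{ik}$. So every inner sum in (6) is nonnegative. ∎

## 4 Numerical example

The following example is not needed for the proof. It shows why $K$ cannot be replaced by the cone of nonincreasing vectors.

Take three classes with $\lambda_i=1$ and $\mu=(6,6,3)$, so that $\rho=2/3$. Let $\alpha=(2,1,1)$ and $\beta=(1,1,1)$. For unit arrival rates our vector $y$ coincides with that of [7]. Here
$$y=\tfrac1{401}(5850,\ 5958,\ 4095),$$
so $y_1<y_2$, and the ordering used in [7] fails. Nevertheless $y\in K$, since $y_3$ is the smallest coordinate and $y_1\ge(y_2+y_3)/2$.

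Solving (1) gives
$$\overline T^{(\alpha)}=\tfrac1{401}(150,\ 213,\ 420),\qquad \overline T^{(\beta)}=\big(\tfrac12,\ \tfrac12,\ 1\big).$$
The left side of (6) is therefore $2-783/401=19/401$. On the right side, $w_{12}=1/432$, $w_{13}=1/180$ and $w_{23}=0$, which gives
$$\frac2{401}\Big(-\frac{108}{432}+\frac{1755}{180}\Big)=\frac{19}{401}.$$
One term is negative, but the inner sum that contains it is positive.

## 5 Conclusion

We considered a stable DPS queue with Poisson arrivals, exponential job sizes, and weights ordered like the service rates. In this queue the expected sojourn time does not increase when the ratios $g_{i+1}/g_i$ decrease. The proof in [7] makes each term of the comparison identity nonnegative, and for this it restricts the class means. Asking only that each inner sum of (6) be nonnegative shortens the proof and removes the restriction.
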